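# Magnetic Stabilization of Min-Max Games: The Index Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer LEAD treats a min-max game as a particle driven by a curl force, and steers it with friction and one particular magnetic field. We ask for which games *some* magnetic field brings the particle to rest. For a conservative force, the Kelvin–Tait–Chetaev theorem says that no field can stabilize an unstable damped equilibrium. We show that any nonzero curl reduces this obstruction to the sign of a determinant. We then answer the global question for smooth games with finitely many critical points, all nondegenerate, whose mixed Hessian has rank at least two. For any given friction, a static magnetic field can make every trajectory converge if and only if the indices of the critical points add up to one. The field can send almost every trajectory to any chosen critical point of index $+1$. No convexity or growth condition is needed, and rank two cannot be lowered to rank one.

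## 1 Introduction

Gradient methods for zero-sum games tend to circle their equilibria. Outside the convex-concave setting they can settle on limit cycles that contain no critical point (Hsieh et al., 2021). Askari Hemmat et al. (2023) approach this difficulty through mechanics. They view descent-ascent with momentum as a particle under a curl force, add friction, and oppose the rotation with a magnetic field proportional to $\nabla_{xy}f$. They prove that the resulting method, LEAD, converges linearly on a class of quadratic games, and they leave other counter-rotational forces to future work.

Their construction raises the question of how far the mechanism itself can go. *For which games is there a static magnetic field that, together with friction, makes the particle converge?*

One might expect very few. A magnetic force does no work and vanishes on a particle at rest. Under a conservative force with friction, it cannot change the stability of any nondegenerate equilibrium (Thomson & Tait, 1879; Chetaev, 1961). We show that in the presence of curl almost nothing remains of this restriction.

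Our contributions are the following:

- In Section 3, we identify a geometric structure, which we call a trap, that yields a magnetic field under which all trajectories converge. We construct traps under a nonintegrability condition on the force.
- In Section 4.1, we characterize the equilibria that a magnetic field can stabilize, in every dimension. We also do so for fields with LEAD's block structure.
- In Sections 4.2 and 4.3, we prove our main result, a necessary and sufficient condition for global convergence, and carry the convergence over to discrete time. The condition holds for generic coercive games with at least three variables per player.
- In Section 5, we separate the different classes of fields and show that the rank hypothesis is sharp.

These are existence theorems. The field is built from the whole game and the chosen target, so they do not give an oracle-efficient algorithm.

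## 2 Problem Setting

**Notation.** Matrices are in blackboard bold, $D$ denotes the Jacobian, and smooth means $C^\infty$. We identify vectors with covectors. For a one-form $\alpha=\langle g,dz\rangle$ we have $d\alpha(u,v)=\langle Dg\,u,v\rangle-\langle Dg\,v,u\rangle$. We call $\alpha$ *nonintegrable* on a set if $\alpha\wedge d\alpha\neq0$ at every point of that set.

**Setting.** Consider $\min_x\max_y f(x,y)$ with $f$ smooth on $\mathbb R^n\times\mathbb R^n$. Put $z=(x,y)$, $d=2n$ and
$$F=(\nabla_xf,\,-\nabla_yf),\qquad \mathbb J=DF,\qquad \mathbb B=\nabla_{xy}f .$$
Most of our results hold for any smooth $F:\mathbb R^d\to\mathbb R^d$. We assume throughout that the zero set $\mathcal Z$ of $F$ is finite and that $\mathbb J$ is invertible on it. The *index* of $p\in\mathcal Z$ is $\operatorname{ind}(p)=\operatorname{sign}\det\mathbb J(p)$. Strict local Nash equilibria ($\nabla_{xx}f\succ0\succ\nabla_{yy}f$) have index $+1$.

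A *magnetic field* is a matrix field $\mathbb G=Da-Da^\top$, where the vector potential $a:\mathbb R^d\to\mathbb R^d$ is smooth. For a given friction coefficient $\mu>0$, the equation of motion is
$$\ddot z=-\mu\dot z-F(z)-\mathbb G(z)\dot z. \tag{1}$$
LEAD is the choice $a=\frac q2F$, with $q$ the charge. The *rest points* of (1) are the states $(z,\dot z)=(p,0)$ with $p\in\mathcal Z$.

Let $\lambda=\langle F,dz\rangle$. Our global results use the following condition.

> **(C)** $\mathbb J\ne\mathbb J^\top$ on $\mathcal Z$, and $\lambda$ is nonintegrable on $\mathbb R^d\setminus\mathcal Z$.

A game satisfies (C) if $\operatorname{rank}\mathbb B\ge2$ everywhere. Indeed, $d\lambda=-2\sum_{i,j}\mathbb B_{ij}\,dx_i\wedge dy_j$ then has rank at least four. At a point with $\lambda\neq0$ and $\lambda\wedge d\lambda=0$ we would have $d\lambda=\lambda\wedge\gamma$ for some $\gamma$, which has rank at most two.

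## 3 Trapping Mechanics

We begin with the physical picture. In a strong invertible field, friction damps the fast gyration and the particle drifts with velocity close to $-\mathbb G^{-1}F$ (Northrop, 1963). Given a function $V$, define
$$X=-\mathbb G^{-1}\nabla V,\qquad P=\langle F,X\rangle. \tag{2}$$
The vector field $X$ circulates within the level sets of $V$, and along the drift $\dot V=-P$. So $V$ decreases when the force consistently opposes this circulation, however strongly it pushes across the level sets.

**Definition 1.** A *trap* for $F$ is a smooth function $V$ together with a vector potential $a$ such that:

- **(T1)** $V\geq0$ is proper, and its critical points are nondegenerate and are exactly the points of $\mathcal Z$.
- **(T2)** $\mathbb G=Da-Da^\top$ is invertible everywhere, and $\langle a,X\rangle=V$ outside a compact set.
- **(T3)** $P>0$ off $\mathcal Z$, and $P\ge c|z-p|^2$ near each $p\in\mathcal Z$, for some $c>0$.

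The model is the bilinear game $f=\langle x,y\rangle$ with $V=\frac12|z|^2$ and LEAD's potential $a=\frac12F$. There $X=F$ and $P=|z|^2$.

The first proposition makes the drift picture rigorous for all initial positions and velocities.

**Proposition 1.** *Let $(V,a)$ be a trap for $F$ and let $\mu>0$. There is a smooth positive function $h$ such that the field with potential $h(V)\,a$ has the following properties. Every solution of (1) exists for all $t\ge0$ and converges to a rest point. Each rest point $(p,0)$ is hyperbolic, with unstable dimension equal to the Morse index of $V$ at $p$.*

(Proof in Appendix A.)

The second proposition says that traps are abundant.

**Proposition 2.** *Let $d\ge4$ be even, let $F$ satisfy (C), and suppose that $\sum_{p\in\mathcal Z}\operatorname{ind}(p)=1$. For each $p_0\in\mathcal Z$ of index $+1$, there is a trap in which $p_0$ is the only local minimum of $V$.*

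(Proof in Appendix C.) We first build a pair $(V,a)$ that works near $\mathcal Z$. We then deform space so that the orbits of $X$ become tight helices. Each turn of a helix picks up some of the curl of $F$, which lets us control the sign of $P$.

### 3.1 Discretization

The implicit-explicit Euler scheme used to derive LEAD turns (1) into
$$z_{k+1}=z_k+(1-\mu\delta)(z_k-z_{k-1})-\delta^2F(z_k)-\delta\,\mathbb G(z_k)(z_k-z_{k-1}), \tag{3}$$
where $\delta$ is the step size. This is the LEAD update with a general coupling term.

## 4 Convergence Analysis

### 4.1 Spectral Analysis

The linearization of (1) at $(p,0)$ involves only $\mathbb G(p)$, which can be any skew-symmetric matrix. We solve the local problem for general mass and damping matrices.

**Theorem 1.** *Let $\mathbb M,\mathbb D$ be symmetric positive definite and let $\mathbb J$ be real, all of size $d\ge1$. There is a skew-symmetric $\mathbb G$ for which*
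$$\mathbb M\ddot z+(\mathbb D+\mathbb G)\dot z+\mathbb Jz=0$$
*is asymptotically stable if and only if one of the following holds:*

1. *$\mathbb J$ is symmetric positive definite;*
2. *$\mathbb J$ is not symmetric and $\det\mathbb J>0$.*

Thus an arbitrarily weak curl in a single plane suffices to stabilize any even number of unstable directions.

In LEAD, the magnetic force on each player depends only on the opponent's velocity. We call a field *cross-player* if it has this structure:
$$\mathbb G=\begin{pmatrix}0&\mathbb K\\-\mathbb K^\top&0\end{pmatrix}.$$

**Theorem 2.** *Let $\mu>0$ and let $p$ be a critical point of $f$ with $\mathbb B(p)\ne0$. Some constant cross-player field makes $(p,0)$ exponentially stable if and only if $\nabla^2f(p)$ has $n$ positive and $n$ negative eigenvalues.*

(Proofs in Appendix D.) The eigenvalue condition holds at every strict local minimax point, that is, when $\nabla_{yy}f\prec0$ and its Schur complement is positive definite.

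### 4.2 Continuous-Time Analysis

**Theorem 3.** *Let $d\ge4$ be even, let $\mu>0$, and let $F$ satisfy (C). In particular, $F$ may come from a game with $\operatorname{rank}\nabla_{xy}f\ge2$ everywhere. The following are equivalent:*

1. *For some magnetic field, every solution of (1) exists for all $t\geq 0$ and converges to a rest point.*
2. *$\sum_{p\in\mathcal Z}\operatorname{ind}(p)=1$.*

*Suppose they hold, and let $p_0\in\mathcal Z$ have index $+1$. Then the field can be chosen so that, in addition, $(p_0,0)$ is exponentially stable and attracts an open set of initial states of full measure. If $\mathcal Z=\{p_0\}$, it is globally asymptotically stable.*

(Proof in Appendix E.) The proof of necessity applies to any smooth force $\Gamma(z,\dot z)$ with $\Gamma(z,0)=0$ in place of the magnetic one. Under (C), if any such force makes all trajectories converge, then so does a static magnetic field.

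Call a game *coercive* if $\langle F(z),z\rangle>0$ for all large $|z|$.

**Corollary 1.** *Let $n\ge3$. There is a residual set of games, in the Whitney $C^\infty$ topology, whose coercive members all satisfy the hypotheses and both statements of Theorem 3.*

(Proof in Appendix E.)

### 4.3 Discrete-Time Analysis

**Theorem 4.** *Take the field constructed for Theorem 3. For each $R>0$ and all sufficiently small $\delta$, every sequence (3) with $|z_0|\le R$ and $|z_0-z_{-1}|\le R\delta$ converges to a point of $\mathcal Z$. For almost every such pair $(z_0,z_{-1})$, it converges to $p_0$ at a linear rate.*

(Proof in Appendix F.)

## 5 Comparison of Stabilizing Forces

Let $p$ be a critical point with $\mathbb B(p)\ne0$, and let $\nu$ be the number of negative eigenvalues of $\nabla^2f(p)$. Then $\operatorname{ind}(p)=(-1)^{n+\nu}$. Table 1 collects the local results.

| Force added to friction | $p$ can be made exponentially stable if and only if |
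|---|---|
| Cross-player magnetic field | $\nu=n$ |
| Any magnetic field | $\nu\equiv n \pmod 2$ |
| Any smooth force vanishing at zero velocity | $\nu\equiv n\pmod 2$ |

*Table 1: Exact local criteria. Necessity in the last row is the determinant argument of Appendix D.*

LEAD's choice $\mathbb K=q\mathbb B$ stabilizes strictly less than the first row. Consider
$$f=\tfrac12(x_1^2+y_1^2)-\tfrac12(x_2^2+y_2^2)+\tfrac12\langle x,y\rangle .$$
Here LEAD splits into two planar systems, each with $\det\mathbb J=-\frac34$, so it is unstable for every charge and friction. Yet $\nu=n=2$, so Theorem 2 applies.

Locally, rank-one coupling is enough for stabilization. Globally it is not.

**Proposition 3.** *For every $n\ge2$ and $\mu>0$ there is a game with $\operatorname{rank}\mathbb B\ge1$ everywhere and with the following properties. It has exactly one critical point, which is nondegenerate with $\nu=n$. There is a nonempty open set of initial states from which no magnetic field brings the particle to that point.*

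(Proof in Appendix G.)

## 6 Related Work

**Game Optimization:** Equation (1) generalizes the model of Askari Hemmat et al. (2023). A magnetic term also appears in Seung's (2019) analysis of descent-ascent. Global guarantees for nonconvex-nonconcave games usually rest on quantitative inequalities, such as the weak Minty condition (Diakonikolas et al., 2021; Pethick et al., 2022) or dominance of the interaction term (Grimmer et al., 2023). Hsieh et al. (2021) and Letcher (2021) prove nonconvergence for broad classes of algorithms. Those works study fixed algorithms. We let the field depend on the game, and obtain an exact criterion that involves no bound on the size of the coupling.

**Gyroscopic Stabilization:** The symmetric case of Theorem 1 is the Kelvin–Tait–Chetaev theorem. It is classical that curl, friction and gyroscopic forces together can stabilize a statically unstable system. Kirillov & Verhulst (2010) survey this effect, and Agafonov (2010) gives sufficient conditions. The complementary problem, with $\mathbb J$ symmetric positive definite and indefinite damping, was studied by Kliem & Pommer (2009), and a full criterion for it appears in arXiv:2612.08600. We know of no earlier necessary and sufficient condition for nonsymmetric $\mathbb J$ in arbitrary dimension, and of no global result like Theorem 3. The separation of scales in Lemma 2 is a block version of the argument of Fisher & Fuller (1958).

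**Convex Integration:** The link between $\lambda\wedge d\lambda\ne0$ and accessibility goes back to Carathéodory (1909). Traps are modeled on Weinstein structures in symplectic geometry (Cieliebak & Eliashberg, 2012), which correspond to $a=F$. Appendix C uses twists in the manner of Nash (1954), the convex integration theorem of Gromov (1986), and McDuff's (1987) ampleness argument for even-contact forms. We claim no novelty for these tools.

## 7 Conclusion and Future Direction

When the force has enough curl, the Poincaré–Hopf count is the only obstruction to global stabilization by friction and a static magnetic field. In particular, LEAD's mechanism can remove all limit cycles from a generic coercive game with at least three variables per player, and can select any of its strict local Nash equilibria.

Our fields may be very strong and rapidly varying, and we give no bound on the time to convergence. It would be useful to know the least field strength that a given game requires. We also leave open the global problem in the plane, in odd dimensions, and for cross-player fields.

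# Appendix

We use the *inertia theorem* (Ostrowski & Schneider, 1962). A real matrix $\mathbb L$ has no eigenvalue on the imaginary axis if and only if $\mathbb Q\mathbb L+\mathbb L^\top\mathbb Q\succ0$ for some symmetric $\mathbb Q$. Any such $\mathbb Q$ is invertible, and it has as many negative eigenvalues as $\mathbb L$ has eigenvalues with negative real part.

## A Proof of Proposition 1

**Choice of $h$.** Fix $V_0>0$ such that $\{V<V_0\}$ contains $\mathcal Z$ and the compact set in (T2). For every continuous $H:[0,\infty)\to[1,\infty)$ there is a smooth nondecreasing $h$ with
$$h\ge H,\qquad h\text{ constant on }[0,V_0],\qquad h'+|h''|\le88\,h^{5/4}. \tag{4}$$
To see this, take a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,V_0]$ and to $0$ on $[V_0+1,\infty)$. Put $g(s)=\sum_{j\ge0}\epsilon_j\chi(s-j)$, where
$$\epsilon_j=2^{-j-1}\min\Big\{\|\chi\|_{C^2}^{-1},\ \min_{[0,V_0+j+1]}H^{-1/8}\Big\}.$$
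Then $0<g\le H^{-1/8}\le 1$ and $|g'|,|g''|\le1$, so $h=g^{-8}$ satisfies (4).

Below, $h$ and its derivatives are evaluated at $V(z)$. We write $A\lesssim B$ if $A\le C(V(z))B$ for a continuous function $C$ that does not depend on $h$. Since $V$ is proper, each fixed locally bounded function of $z$ is $\lesssim1$. The phrase "for large $H$" imposes a condition $C(V)h^{-\epsilon}\le1$ with $\epsilon>0$. We impose finitely many of these, so one $H$ meets them all.

By (T3),
$$|F|^2+|\nabla V|^2+|X|^2\lesssim P,\qquad\text{and}\qquad 1\lesssim P\ \text{ on }\{V\ge V_0\}. \tag{5}$$

**The field.** The potential $h(V)a$ gives
$$\mathbb G_h=h\mathbb G+h'\big(a\nabla V^\top-\nabla Va^\top\big).$$
Put $X'=\mathbb G^{-1}a$ and $\hat h=h+Vh'$. Skew-symmetry gives $\langle\nabla V,X\rangle=\langle a,X'\rangle=0$ and $\langle\nabla V,X'\rangle=\langle a,X\rangle$. The last quantity equals $V$ wherever $h'\neq0$. Hence
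$$\mathbb G_hX=-\hat h\,\nabla V,\qquad\mathbb G_hX'=\hat h\,a. \tag{6}$$
Suppose $\mathbb G_h\xi=b$. Then $\langle b,X\rangle=\hat h\langle\nabla V,\xi\rangle$ and $\langle b,X'\rangle=-\hat h\langle a,\xi\rangle$, so
$$h\mathbb G\xi=b-\frac{h'}{\hat h}\big(\langle b,X\rangle a+\langle b,X'\rangle\nabla V\big).$$
As $0\le h'/\hat h\le1/V_0$, this gives $|\xi|\lesssim|b|/h$. Also $|(\mu\mathbb I+\mathbb G_h)\xi|\ge|\mathbb G_h\xi|$ by skew-symmetry. Therefore $\|(\mu\mathbb I+\mathbb G_h)^{-1}\|\lesssim h^{-1}$.

**The drift.** Define $v(z)$ by $(\mu\mathbb I+\mathbb G_h)v=-F$. By (4), $\|D\mathbb G_h\|\lesssim h^{5/4}$. The defining equation and its derivative then give
$$|v|\lesssim h^{-1}|F|,\qquad\|Dv\|\lesssim h^{-3/4}.$$
Pairing the defining equation with $X$ and using (6), we find
$$\hat h\langle\nabla V,v\rangle=-P-\mu\langle X,v\rangle .$$
Here $|\langle X,v\rangle|\lesssim P/h$ by (5), and $\hat h\lesssim h^{5/4}$. So for large $H$,
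$$\langle\nabla V,v\rangle\le-h^{-4/3}P. \tag{7}$$

Along a solution, the deviation $w=\dot z-v(z)$ satisfies $\dot w=-(\mu\mathbb I+\mathbb G_h)w-Dv\,w-Dv\,v$. The field drops out of $\langle w,\dot w\rangle$. So for large $H$,
$$\langle w,\dot w\rangle\le-\tfrac{3\mu}4|w|^2+r|w|,\qquad r:=|Dv\,v|\lesssim h^{-7/4}|F|. \tag{8}$$

**Trajectories are bounded.** Let $\Omega$ be the set of states with $|w|\le h^{-3/2}$. For large $H$, wherever $|w|\ge h^{-3/2}$ we have
$$\tfrac d{dt}|w|\le-\tfrac\mu2|w|,\qquad|v|\le h^{-1/2}\le|w|^{1/3}.$$
While a trajectory stays outside $\Omega$, its speed is at most $|w|+|w|^{1/3}$, which decays exponentially. It thus remains in a compact set, on which $h^{-3/2}$ has a positive lower bound. So it reaches $\Omega$ in finite time.

On the boundary of $\Omega$ we have $|\dot z|\lesssim h^{-1}$, and
$$\frac d{dt}\log\big(h^{3/2}|w|\big)\le\frac{3h'}{2h}|\nabla V||\dot z|-\frac\mu2 .$$
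The first term on the right is $\lesssim h^{-3/4}$, so $\Omega$ is forward invariant for large $H$. On $\Omega\cap\{V\ge V_0\}$, (5) and (7) give
$$\dot V\le-h^{-4/3}P+h^{-3/2}|\nabla V|<0$$
for large $H$. Hence every trajectory is bounded and exists for all $t\ge0$.

**Lyapunov function.** Set
$$\mathcal E=\int_0^{V(z)}h(s)^{-2}\,ds+\tfrac12|w|^2 .$$
By (7), (8) and Young's inequality,
$$\dot{\mathcal E}\le-h^{-10/3}P+\tfrac1\mu\big(h^{-2}|\nabla V|+r\big)^2-\tfrac\mu2|w|^2 .$$
The middle term is $\lesssim h^{-7/2}P$ by (5). So for large $H$,
$$\dot{\mathcal E}\le-\tfrac12h^{-10/3}P-\tfrac\mu2|w|^2. \tag{9}$$
The right side vanishes only at the finitely many rest points. By LaSalle's principle, each trajectory converges to one of them.

In the coordinates $(z,w)$, the rest point $(p,0)$ is a critical point of $\mathcal E$ with Hessian $\mathbb Q=\operatorname{diag}(h^{-2}\nabla^2V(p),\mathbb I)$. By (9) and (T3), the linearized dynamics $\mathbb L$ satisfy $\mathbb Q\mathbb L+\mathbb L^\top\mathbb Q\prec0$. The inertia theorem gives hyperbolicity and the unstable dimension. ∎

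## B Constant Fields

Let $d=2n$. A basis, written as an invertible matrix $\mathbb T$, replaces $\mathbb J$ by $\mathbb T^\top\mathbb J\mathbb T$. Gaussian elimination of this matrix in $2\times2$ blocks produces pivots $\mathbb P_1,\dots,\mathbb P_n$. Thus $\mathbb P_1$ is the leading block, $\mathbb P_2$ is the leading block of its Schur complement, and so on. We call the basis *adapted* if all pivots are invertible and nonsymmetric, and $\det\mathbb P_j>0$ for $j<n$. In that case $\det\mathbb P_n$ has the sign of $\det\mathbb J$.

**Lemma 1.** *Every invertible nonsymmetric $\mathbb J$ of even size has an adapted basis.*

*Proof.* The case $n=1$ is trivial, so let $n\geq2$. Write $\mathbb J=\mathbb S+\mathbb A$ with $\mathbb S$ symmetric and $\mathbb A$ skew. The determinant of a $2\times2$ matrix equals that of its symmetric part plus the square of its skew entry.

If $\mathbb S$ is invertible, it is definite on some plane. Otherwise take $0\neq u\in\ker\mathbb S$ and the plane spanned by $u$ and $\mathbb Au=\mathbb Ju\ne0$. In both cases the bilinear form $\mathbb J$ has positive determinant on the plane. So $\det\mathbb P_1>0$ on a nonempty open set of bases.

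The inverse of the Schur complement of $\mathbb P_1$ is the trailing block of $\mathbb T^{-1}\mathbb J^{-1}\mathbb T^{-\top}$. Since $\mathbb J$ and $\mathbb J^{-1}$ are nonsymmetric, the skew parts of $\mathbb P_1$ and of this trailing block are rational functions of $\mathbb T$ that do not vanish identically. Choose $\mathbb T$ in the open set so that both are nonzero, and apply induction to the Schur complement. ∎

We say that an invertible skew $\mathbb G$ has *type* $k$ if $\mathbb G^{-1}\mathbb J$ has $k$ eigenvalues with negative real part and $d-k$ with positive real part.

**Lemma 2.** *Fix an adapted basis. Among the skew matrices that are $2\times2$ block diagonal in this basis:*

1. *if $\det\mathbb J>0$, there are matrices of types $0,2,\dots,d$ whose Pfaffians alternate in sign;*
2. *if $\det\mathbb J<0$, each odd type occurs with each sign of the Pfaffian.*

*Proof.* A simultaneous congruence of $\mathbb J$ and $\mathbb G$ preserves types and multiplies all Pfaffians by one constant. So we may work in the adapted basis. Let
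$$\mathbb E_j=\sigma_j\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad\sigma_j=\pm1,\qquad\mathbb G=\operatorname{diag}(\epsilon^{-1}\mathbb E_1,\dots,\epsilon^{-n}\mathbb E_n).$$
Fix $j$. In $\det(\mathbb J-\epsilon^js\,\mathbb G)$, multiply block row $i$ by $\epsilon^{i-j}$ for each $i>j$. As $\epsilon\downarrow0$, the resulting polynomial in $s$ tends to
$$s^{2(n-j)}\det(\mathbb P_j-s\mathbb E_j)\prod_{i<j}\det\mathbb P_i .$$
By Hurwitz's theorem, $\mathbb G^{-1}\mathbb J$ has two eigenvalues $\epsilon^j(s+o(1))$, where $s$ runs over the eigenvalues of $\mathbb E_j^{-1}\mathbb P_j$. These values of $s$ are nonzero, so the $n$ scales account for all $2n$ eigenvalues.

The matrix $\mathbb E_j^{-1}\mathbb P_j$ has determinant $\det\mathbb P_j$ and trace $\sigma_j\big((\mathbb P_j)_{12}-(\mathbb P_j)_{21}\big)\ne0$. If $\det\mathbb P_j>0$, it contributes $0$ or $2$ to the type, according to $\sigma_j$. If $\det\mathbb P_n<0$, the last block contributes $1$ for either value of $\sigma_n$. The Pfaffian has sign $\prod_j\sigma_j$, and both claims follow. ∎

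## C Proof of Proposition 2

### C.1 Reduction to a Deformation Lemma

Since the indices add up to one, $\mathcal Z\setminus\{p_0\}$ splits into pairs $(p^-,p^+)$ of indices $-1$ and $+1$. We use Lemmas 1 and 2 to choose a skew matrix $\mathbb G_p$ at each zero.

At $p_0$ choose type $0$, and let $\sigma$ be the sign of its Pfaffian. At each $p^+$ choose type $2$ or $4$ with Pfaffian of sign $\sigma$, which is possible because $d\geq4$. At its partner $p^-$ choose the type one lower, again with Pfaffian of sign $\sigma$. By the inertia theorem there are invertible symmetric matrices $\mathbb Q_p$, with Morse index equal to the chosen type, such that
$$\langle\mathbb Q_p\xi,\ \mathbb G_p^{-1}\mathbb J(p)\xi\rangle>0\qquad\text{for all }\xi\neq0. \tag{10}$$

We now use a standard fact twice. Compactly supported diffeomorphisms of $\mathbb R^d$ act transitively on tuples, of a given finite length, of distinct points equipped with positively oriented frames.

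*The function.* Start from $\frac12|z|^2$. For each pair $(p^-,p^+)$, make a small modification near a regular point that creates exactly two nondegenerate critical points, with the two consecutive Morse indices required (Milnor, 1965, Lemma 8.2). Nondegenerate quadratic forms of equal Morse index are congruent by a matrix of positive determinant. After composing with a compactly supported diffeomorphism, we thus obtain $V$ satisfying (T1), with $\nabla^2V(p)=\mathbb Q_p$ on $\mathcal Z$. Its only local minimum is $p_0$.

*The potential.* Let $\mathbb E$ be skew and orthogonal, with Pfaffian $\sigma$. Each $\mathbb G_p$ is congruent to $\mathbb E$ by a matrix of positive determinant. Pull back $\frac12\langle\mathbb Ez,dz\rangle$ by a compactly supported diffeomorphism that has these matrices as its derivatives on $\mathcal Z$. This gives $\theta=\langle a,dz\rangle$ with $\mathbb G$ invertible everywhere and $\mathbb G(p)=\mathbb G_p$.

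Outside a compact set, $V=\frac12|z|^2$, $a=\frac12\mathbb Ez$ and $X=\mathbb Ez$, so (T2) holds. Since $P=\langle\nabla V,\mathbb G^{-1}F\rangle$, inequality (10) gives (T3) near $\mathcal Z$. It remains to make $P$ positive elsewhere.

**Lemma 3.** *Let $d\ge4$ and let $\mathcal Z$ be finite and nonempty. Suppose that, off $\mathcal Z$, the form $\lambda$ is nonintegrable and the vector field $X$ does not vanish. Suppose also that $\lambda(X)>0$ on a punctured neighborhood of $\mathcal Z$. Then some diffeomorphism $\Phi$ of $\mathbb R^d$, equal to the identity near $\mathcal Z$, satisfies $(\Phi^*\lambda)(X)>0$ off $\mathcal Z$.*

Given the lemma, push $V$ and $\theta$ forward by $\Phi$. The relations $d\theta(X,\cdot)=-dV$ and $\theta(X)=V$ do not depend on coordinates. So $X$ becomes $\Phi_*X$, and (T1) and (T2) persist. Finally $\lambda(\Phi_*X)\circ\Phi=(\Phi^*\lambda)(X)$, which gives (T3) and proves Proposition 2.

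### C.2 Proof of Lemma 3

Let $A$ be a finite disjoint union of closed balls, with $\mathcal Z$ in its interior and $\lambda(X)>0$ on $A\setminus\mathcal Z$. Put $O=\mathbb R^d\setminus A$.

For smooth one-forms, write $\alpha\leadsto\beta$ if there are diffeomorphisms $\Phi_N$, compactly supported in $O$, such that $\Phi_N-\mathrm{id}\to0$ and $\Phi_N^*\alpha-\beta\to0$ uniformly. This relation is transitive, because pullback by a fixed compactly supported diffeomorphism preserves uniform convergence.

**Step 1: one twist.** *Let $U\subset O$ be an open ball and $\ell$ a nonzero linear function. Suppose that constant vectors $e_1,e_2,e_3\in\ker\ell$ satisfy*
$$\alpha(e_3)\ne0,\qquad(\alpha\wedge d\alpha)(e_1,e_2,e_3)\ne0\qquad\text{on }U. \tag{11}$$
*Then $\alpha\leadsto\alpha+\rho\,d\ell$ for every $\rho\in C_c^\infty(U)$.*

Write $\alpha=\langle g,dz\rangle$. On $U$ put $c=e_3/\alpha(e_3)$ and $b_i=e_i-\alpha(e_i)c$ for $i=1,2$. Then $\alpha(c)=1$ and $\alpha(b_i)=0$, and $d\alpha(b_1,b_2)\ne0$ by (11). Take $\chi\in C_c^\infty(U)$ equal to $1$ on the support of $\rho$, and set
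$$u(z,\vartheta)=\frac{2\rho}{d\alpha(b_1,b_2)}\,b_1\cos\vartheta+\chi\,b_2\sin\vartheta .$$
The mean of $\langle Dg\,u,\partial_\vartheta u\rangle$ over $\vartheta$ equals $\rho$. Hence
$$m(z,\vartheta)=\int_0^\vartheta\big(\rho-\langle Dg\,u,\partial_\vartheta u\rangle\big)\,d\vartheta'$$
is periodic in $\vartheta$ and compactly supported in $z\in U$. Define
$$\Phi_N(z)=z+N^{-1/2}u(z,N\ell(z))+N^{-1}m(z,N\ell(z))\,c(z).$$
This map preserves $\ell$. On each level hyperplane it differs from the identity by $O(N^{-1/2})$ in $C^1$, so it is a diffeomorphism for large $N$. Uniformly in $z$,
$$D\Phi_N=\mathbb I+\big(N^{1/2}\partial_\vartheta u+(\partial_\vartheta m)c\big)\otimes d\ell+O(N^{-1/2}),$$
$$g\circ\Phi_N=g+N^{-1/2}Dg\,u+O(N^{-1}).$$
Since $\alpha(\partial_\vartheta u)=0$, we obtain
$$\Phi_N^*\alpha=\alpha+\big(\langle Dg\,u,\partial_\vartheta u\rangle+\partial_\vartheta m\big)d\ell+O(N^{-1/2})=\alpha+\rho\,d\ell+O(N^{-1/2}).$$

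**Step 2: paths.** *Let $(\alpha_s)_{s\in[0,1]}$ be a smooth path of forms that are nonintegrable on $O$ and independent of $s$ outside a compact set $L\subset O$. Then $\alpha_0\leadsto\alpha_1$.*

Fix $s$ and $z\in L$, and let $\tau=(\alpha_s\wedge d\alpha_s)(z)\neq0$. As $d\ge4$, the covectors $\ell$ with $\ell\wedge\tau=0$ form a proper subspace. Choose a basis of covectors outside it. For each $\ell$ in this basis, $\tau$ is nonzero on some triple in $\ker\ell$, and $\alpha_s$ is nonzero on some member of that triple. Thus (11) holds on a small closed ball about $z$, for all forms $C^1$-close to $\alpha_s$.

Cover $L$ by the interiors of finitely many such balls and fix a subordinate partition of unity. For $s',s''$ near $s$, this writes $\alpha_{s''}-\alpha_{s'}$ as a sum of a fixed number of terms $\rho_i\,d\ell_i$. Each $\rho_i$ is $C^1$-small and supported in a ball to which $\ell_i$ is assigned. Add the terms to $\alpha_{s'}$ one at a time. All the intermediate forms stay $C^1$-close to $\alpha_s$, so Step 1 gives $\alpha_{s'}\leadsto\alpha_{s''}$. Compactness of $[0,1]$ completes the step.

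**Step 3: a suitable path.** *For each closed ball $K\supset A$, there is a path as in Step 2 with $\alpha_0=\lambda$ and $\alpha_1(X)>0$ on $K\setminus\mathcal Z$.*

We use Gromov's theorem in its parametric, relative and $C^0$-dense form (Gromov, 1986; Eliashberg & Mishachev, 2002, Theorem 18.4.1). An open set $\mathcal R\subset\mathbb R^d\times\mathbb R^{d\times d}$ is *ample* if, for all $(g,\mathbb W)$ and $\xi\ne0$, each connected component of $\{\gamma:(g,\mathbb W+\gamma\xi^\top)\in\mathcal R\}$ has convex hull $\mathbb R^d$.

> Let $\mathcal R$ be open and ample. Let $(g_s,\mathbb W_s):O\to\mathcal R$, $s\in[0,1]$, be a smooth family. Suppose $\mathbb W_s=Dg_s$ when $s=0$, and for all $s$ outside a compact subset of $O$. Then there is a smooth family $\tilde g_s$, arbitrarily uniformly close to $g_s$, with $(\tilde g_s,D\tilde g_s)\in\mathcal R$. It equals $g_s$ when $s=0$, and for all $s$ outside a compact subset of $O$.

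Let $\omega_{\mathbb W}(u,v)=\langle\mathbb Wu,v\rangle-\langle\mathbb Wv,u\rangle$, and take $\mathcal R=\{(g,\mathbb W):g\wedge\omega_{\mathbb W}\ne0\}$. The excluded vectors $\gamma$ solve
$$g\wedge\omega_{\mathbb W}+g\wedge\xi\wedge\gamma=0 .$$
If $g\wedge\xi=0$, either all or none are excluded. Otherwise the excluded set is empty or is a translate of $\operatorname{span}(g,\xi)$, which has codimension $d-2\ge2$. So $\mathcal R$ is ample.

We next construct $g_s$. Write $\lambda=\langle F,dz\rangle$. Enlarge the balls of $A$ slightly to get $A'$, still a disjoint union with $\lambda(X)>0$ on $A'\setminus\mathcal Z$. Put $F^\sharp=\chi F+(1-\chi)X$, where the cutoff $\chi$ equals $1$ on $A'$ and is supported in $\{\lambda(X)>0\}\cup\mathcal Z$. Then $\langle F^\sharp,X\rangle>0$ off $\mathcal Z$.

On $M=\mathbb R^d\setminus\operatorname{int}A'$, both $F$ and $F^\sharp$ map to $\mathbb R^d\setminus\{0\}$, and they agree on $\partial M$. The obstructions to a homotopy relative to $\partial M$ lie in
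$$H^j\big(M,\partial M;\pi_j(S^{d-1})\big)\cong H^j\big(\mathbb R^d,A';\pi_j(S^{d-1})\big).$$
These groups vanish for $j\ne1$ because $A'$ is a nonempty disjoint union of balls, and for $j=1$ because $S^{d-1}$ is simply connected. So a homotopy exists. Smooth it, keeping it constant near $A$. Then replace its parameter $s$ by $s\kappa(z)$, where $\kappa$ is a compactly supported cutoff equal to $1$ on $K$.

The resulting family $g_s$ does not vanish on $O$. It equals $F$ when $s=0$ and outside a compact subset of $O$, and $\langle g_1,X\rangle>0$ on $K\setminus\mathcal Z$.

Finally, at each point of $O$ solve the linear equation
$$\partial_s\mathbb U_s=\frac{(\partial_sg_s)\,g_s^\top}{|g_s|^2}\,\mathbb U_s,\qquad\mathbb U_0=\mathbb I .$$
Then $\mathbb U_s$ is invertible and $\mathbb U_sF=g_s$. Put $\mathbb W_s=\mathbb U_s\,DF\,\mathbb U_s^\top$. The three-form $g_s\wedge\omega_{\mathbb W_s}$ is the pullback of $\lambda\wedge d\lambda$ by the linear map $\mathbb U_s^\top$, so it is nonzero. Where $g_s$ does not depend on $s$, we have $\mathbb W_s=DF$.

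Gromov's theorem now gives the path $\alpha_s=\langle\tilde g_s,dz\rangle$, extended by $\lambda$ on $A$. A close enough approximation keeps $\alpha_1(X)>0$ on the compact set $K\setminus\operatorname{int}A$.

**Step 4: exhaustion.** By Steps 2 and 3, for each $\epsilon>0$ there is a diffeomorphism, compactly supported in $O$ and within $\epsilon$ of the identity, whose pullback of $\lambda$ is positive on $X$ throughout $K\setminus\mathcal Z$.

Let $K_0=A$, and let $K_1\subset K_2\subset\cdots$ be closed balls that contain $A$ and exhaust $\mathbb R^d$. Put $\Psi_0=\mathrm{id}$. For $j\ge1$, apply the previous statement to the form $\Psi_{j-1}^*\lambda$, with $(A,K,\epsilon)$ replaced by $(K_{j-1},K_j,2^{-j})$. Call the resulting diffeomorphism $\Phi_j$, and put $\Psi_j=\Psi_{j-1}\circ\Phi_j$.

Since $\Psi_j=\Psi_{j-1}$ on $K_{j-1}$, the limit $\Phi$ is an injective local diffeomorphism with $(\Phi^*\lambda)(X)>0$ off $\mathcal Z$. It satisfies $|\Phi-\mathrm{id}|\le1$, so it is proper and hence onto. ∎

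## D Proofs of Theorems 1 and 2

**Theorem 1, necessity.** The characteristic polynomial $\det(s^2\mathbb M+s(\mathbb D+\mathbb G)+\mathbb J)$ is positive for large real $s$. If $\det\mathbb J\le0$, it has a root $s\ge0$, whatever matrix multiplies $\dot z$.

If $\mathbb J$ is symmetric, the energy $\frac12\langle\mathbb M\dot z,\dot z\rangle+\frac12\langle\mathbb Jz,z\rangle$ is nonincreasing. If $\mathbb J$ also has a negative eigenvalue, some solution starts with negative energy and cannot tend to zero.

**Theorem 1, sufficiency.** In case 1 take $\mathbb G=0$. In case 2 we take $\mathbb G=q\mathbb G_0$, with $\mathbb G_0$ chosen below. Suppose that for a sequence $q\to\infty$ there are roots $s_q$ with $\operatorname{Re}s_q\ge0$ and complex unit vectors $u_q$ such that
$$\big(s_q^2\mathbb M+s_q\mathbb D+qs_q\mathbb G_0+\mathbb J\big)u_q=0. \tag{12}$$
Here $s_q\neq0$, since $\mathbb J$ is invertible. Multiplying by $u_q^*/s_q$ and taking real parts gives $|s_q|\le\|\mathbb J\|\,\|\mathbb D^{-1}\|$. So $qs_q\mathbb G_0u_q$ is bounded, and along a subsequence $s_q\to s$ and $u_q\to u$.

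*Even $d$.* Let $\mathbb G_0$ have type $0$. Since it is invertible, $qs_q$ is bounded, and we may assume $qs_q\to\sigma$ with $\operatorname{Re}\sigma\ge0$. Then $s=0$ and $(\mathbb J+\sigma\mathbb G_0)u=0$. This contradicts type $0$.

*Odd $d$.* Here $d\geq3$. A matrix of odd size with positive determinant has a positive real eigenvalue. So $\mathbb J_{11}>0$ on a nonempty open set of bases. As in Lemma 1, for a generic such basis the Schur complement $\mathbb J'$ of $\mathbb J_{11}$ is nonsymmetric, and $\det\mathbb J'>0$. Congruence keeps $\mathbb M$ and $\mathbb D$ positive definite, so we work in this basis. Take $\mathbb G_0=\operatorname{diag}(0,\mathbb G')$, with $\mathbb G'$ of type $0$ for $\mathbb J'$, and write $u=(u_1,u')$.

If $|qs_q|\to\infty$, then $u'=0$. The first row of (12) gives $\mathbb M_{11}s^2+\mathbb D_{11}s+\mathbb J_{11}=0$, which has no root with $\operatorname{Re}s\ge0$. Otherwise $qs_q\to\sigma$ along a subsequence, and $(\mathbb J+\sigma\mathbb G_0)u=0$. Eliminating $u_1$ gives $u'\ne0$ and $(\mathbb J'+\sigma\mathbb G')u'=0$. This again contradicts type $0$. ∎

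**Theorem 2, necessity.** Put $\mathbb H=\nabla^2f(p)$ and $\Sigma=\operatorname{diag}(\mathbb I,-\mathbb I)$, so that $\mathbb J=\Sigma\mathbb H$. For a cross-player field, $\Sigma\mathbb G$ is symmetric. Stability implies that the symmetric matrix
$$(s^2+\mu s)\Sigma+s\,\Sigma\mathbb G+\mathbb H$$
is invertible for all real $s\ge0$. Its signature is therefore constant in $s$. Comparing $s=0$ with large $s$ shows that $\mathbb H$ has the signature of $\Sigma$.

**Theorem 2, sufficiency.** We find an adapted basis $u_1,v_1,\dots,u_n,v_n$ with each $u_j$ in the $x$-space and each $v_j$ in the $y$-space. Since $\det\mathbb J>0$, Lemma 2 then gives a matrix of type $0$ that is cross-player. By the even case above, a large multiple of it stabilizes $p$.

For $n=1$ the standard basis is adapted, so let $n\geq2$. The pivot on a pair $(u,v)$ has determinant
$$\Delta(u,v)=(u^\top\mathbb Hv)^2-(u^\top\mathbb Hu)(v^\top\mathbb Hv),$$
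and it is nonsymmetric exactly when $u^\top\mathbb Hv\ne0$.

Suppose that $\Delta\le0$ for all pairs. Choose $u_0,v_0$ with $u_0^\top\mathbb Hv_0\ne0$. Then $u_0^\top\mathbb Hu_0$ and $v_0^\top\mathbb Hv_0$ are nonzero and have the same sign, say positive. Testing against $v_0$ and $u_0$ gives $u^\top\mathbb Hu\ge0$ and $v^\top\mathbb Hv\ge0$ for all $u,v$. Together with $\Delta\le0$, this makes $\mathbb H$ semidefinite, a contradiction.

So $\Delta(u_1,v_1)>0$ on a nonempty open set of bases of the required kind. Both $\mathbb H$ and $\mathbb H^{-1}$ have a nonzero mixed block. As in Lemma 1, a generic such basis has $u_1^\top\mathbb Hv_1\ne0$, and the Schur complement $\mathbb H'$ has a nonzero mixed block. The form $\mathbb H$ has signature $(1,1)$ on $\operatorname{span}(u_1,v_1)$, so $\mathbb H'$ has signature $(n-1,n-1)$. The corresponding Schur complement of $\mathbb J$ is $\operatorname{diag}(\mathbb I,-\mathbb I)\mathbb H'$, and induction applies. ∎

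## E Proofs of Theorem 3 and Corollary 1

**Sufficiency.** Statement 2 implies that some zero has index $+1$. Let $p_0$ be any such zero, and apply Propositions 2 and 1. All trajectories converge, $(p_0,0)$ is a hyperbolic sink, and every other rest point is hyperbolic with an unstable direction. The stable manifolds of those other points have measure zero. So the open basin of $(p_0,0)$ has full measure.

**Necessity.** This is the classical index count for dissipative systems (Krasnosel'skii & Zabreiko, 1984), which we include for completeness. Write (1) as $\dot\zeta=Y(\zeta)$ on $\mathbb R^{2d}$, with flow $\varphi_t$, and assume statement 1.

Let $U$ be an open ball containing the rest points. For each compact set $B$, compactness gives a time $T(B)$ such that every point of $B$ visits $U$ at some time in $[1,T(B)]$. The compact set $\mathcal K=\bigcup_{0\le t\le T(\bar U)}\varphi_t(\bar U)$ thus contains the whole forward orbit of $\bar U$. Hence
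$$\varphi_t(B)\subset\mathcal K\qquad\text{for all }t\ge T(B). \tag{13}$$

Let $B$ be a closed ball about the origin with $\mathcal K$ in its interior. There are no nonconstant periodic orbits, so $(\varphi_t-\mathrm{id})/t$ has no zero on $\partial B$ for any $t>0$. As $t\to0$ this map tends to $Y$. At $t=T(B)$ it is homotopic on $\partial B$ to $-\mathrm{id}$, by (13). So $Y$ has degree $(-1)^{2d}=1$ on $B$.

At a rest point,
$$DY=\begin{pmatrix}0&\mathbb I\\-\mathbb J(p)&*\end{pmatrix}$$
has determinant $\det\mathbb J(p)$. Therefore $\sum_p\operatorname{ind}(p)=1$. ∎

**Corollary 1.** Condition (C) can fail at a point in only two ways. Either $\mathbb B=0$, or $\mathbb B$ has rank one with $\nabla_xf\in\operatorname{range}\mathbb B$ and $\nabla_yf\in\operatorname{range}\mathbb B^\top$. These conditions define submanifolds of the space of 2-jets, of codimensions $n^2$ and $(n-1)^2+2(n-1)=n^2-1$. Both exceed $2n$ when $n\ge3$.

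By Thom's transversality theorem, a residual set of games satisfies (C) and has only nondegenerate critical points. For a coercive game in this set, $\mathcal Z$ is compact and discrete, hence finite. On a large sphere $F$ is homotopic to the identity, so the indices add up to one. ∎

## F Proof of Theorem 4

Put $\zeta_k=(z_k,(z_k-z_{k-1})/\delta)$ and $Y=(Y_1,Y_2)$. Then (3) reads $\zeta_{k+1}=S_\delta(\zeta_k)$, where
$$S_\delta=\mathrm{id}+\delta Y+\delta^2(Y_2,0).$$
Let $B$ be a closed ball that contains the initial states and has $\mathcal K$ in its interior. The scheme is consistent, so as $\delta\to0$ it converges to the flow, uniformly over starting points in $B$ and over bounded time intervals. For small $\delta$, the first $\lceil T(B)/\delta\rceil$ iterates therefore stay in a fixed closed ball $B'$, and by (13) the last of them lies in $B$. By repetition, the whole orbit stays in $B'$.

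On $B'$, (5) and (9) give $\langle\nabla\mathcal E,Y\rangle\le-c|Y|^2$. Also $|\nabla\mathcal E|\le C|Y|$ there, because $\nabla\mathcal E$ vanishes at the zeros of $Y$, which are nondegenerate. For small $\delta$, Taylor's formula yields
$$\mathcal E(S_\delta\zeta)\le\mathcal E(\zeta)-\tfrac{c\delta}2|Y(\zeta)|^2 .$$
So $Y(\zeta_k)\to0$ and the steps tend to zero. Since $Y$ has finitely many zeros, $\zeta_k$ converges to one of them.

At a rest point, $DS_\delta=\mathbb I+\delta(DY+O(\delta))$. For small $\delta$, each rest point is thus a hyperbolic fixed point with the same unstable dimension as for the flow. In particular, convergence to $(p_0,0)$ is linear. An orbit that converges to another rest point eventually lies in its local stable manifold, which is a null set. For small $\delta$, the map $S_\delta$ is a local diffeomorphism near $B'$, so preimages of null sets in $B'$ are null. ∎

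## G Proof of Proposition 3

Write $x=(x_1,x')$ and $y=(y_1,y')$, and put $\epsilon=\frac12\min\{1,\mu\}$. Let $\chi$ be smooth, positive on $(-\infty,1)$ and zero on $[1,\infty)$. Define
$$f=1-x_1^2+\epsilon\tanh(x_1^2-x_1)\tanh y_1+\chi(x_1)\langle x',y'\rangle .$$
The matrix $\mathbb B$ never vanishes. It contains the block $\chi(x_1)\mathbb I$, and $\partial_{x_1}\partial_{y_1}f\ne0$ when $x_1\ge1$.

At a critical point, $\partial_{y_1}f=0$ forces $x_1\in\{0,1\}$. If $x_1=1$, then $\partial_{x_1}f=-2+\epsilon\tanh y_1\ne0$. If $x_1=0$, the remaining equations give $x'=y'=0$ and $y_1=0$. So the origin is the only critical point. Its Hessian is the direct sum of
$$\begin{pmatrix}-2&-\epsilon\\-\epsilon&0\end{pmatrix}\qquad\text{and}\qquad\chi(0)\begin{pmatrix}0&\mathbb I\\\mathbb I&0\end{pmatrix},$$
so it is nondegenerate with $\nu=n$.

On the half-space $x_1\ge1$ we have $0\le\tanh(x_1^2-x_1)\le\min\{1,x_1^2-1\}$. It follows that, there,
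$$-f\ge\tfrac12(x_1^2-1),\qquad|\nabla_yf|\le\epsilon\sqrt{x_1^2-1}\le\tfrac\mu2\sqrt{-2f}.$$
Let $E=\frac12|\dot z|^2+f(z)$. For any magnetic field, as long as $x_1\ge1$,
$$\dot E=-\mu|\dot z|^2+2\langle\nabla_yf,\dot y\rangle\le-\mu|\dot z|^2+\tfrac\mu2\big(|\dot z|^2-2f\big)=-\mu E .$$
Consider the nonempty open set of initial states with $x_1>1$ and $E<0$. From such a state, $E$ stays negative while $x_1\geq1$, and hence so does $f$. Since $f=0$ on the hyperplane $x_1=1$, the particle never reaches that hyperplane, and so it never approaches the origin. ∎
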